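\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{On the Number of Shared Experts in DeepSeekMoE:\\ A Compute-Optimal Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepSeekMoE divides the $K$ experts that process a token into $s$ shared experts and $K-s$ routed experts. Nguyen et al.\ (2025) asked which $s$ is best at fixed compute. We answer this question for Gaussian inputs, in the limit of many experts and high sparsity. For a linear target and a balanced, incoherent top-$K$ router, we determine the smallest attainable risk for every $s$. Routed experts deliver common knowledge with unavoidable Monte Carlo noise, which shared experts remove. The optimal $s$ obeys a threshold rule. For singular values $j^{-\alpha}$ it has a closed form with a transition at $\alpha=1$, beyond which omitting shared experts worsens the scaling exponent. The formula extends to nonlinear targets containing specialized skills. We also prove an asymptotically sharp lower bound for all linear top-$K$ routers, with arbitrary gates and experts, and show that a DeepSeekMoE layer attains it. Finally, normalized sigmoid gating is asymptotically optimal at every logit scale, while softmax gating loses an explicit factor.
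\end{abstract}

\section{Introduction}

A sparse mixture-of-experts (MoE) layer \cite{jacobs,shazeer} stores many small networks and lets a router pick a few of them for each token. DeepSeekMoE \cite{dai} exempts some experts from routing. These \emph{shared} experts process every token and are meant to hold knowledge common to all inputs. DeepSeek-V3 \cite{v3} also replaces the softmax weights of the routed experts by normalized sigmoid weights.

Nguyen et al.\ \cite{source} studied both choices through convergence rates of maximum likelihood estimation. They close with a question that such rates cannot settle: for a fixed computational budget, how many experts should be shared? They expect the answer to involve the heterogeneity of the data, the size of the model and the sparsity of routing, and they suggest fitting a scaling law. Experiments disagree even on the sign of the effect. Sharing helps in \cite{dai}, but not in \cite{olmoe,slicing}.

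An unconstrained router can keep an expert permanently active, so the question concerns routers that spread their load evenly. Answering it requires matching upper and lower bounds on what such routers can do. We prove these bounds for Gaussian inputs.

\medskip\noindent
\textbf{Contributions.} Let $K$ experts of width $w$ be active, and let each routed expert serve a fraction $p$ of the tokens. Our formulas become exact as $K\to\infty$ and then $p\to0$.

\smallskip
\emph{(1) The optimal number of shared experts.} Theorem~\ref{thm:main} gives the best risk for a linear target and every $s$. Routing enters through one number, an efficiency $\kappa$, which for sigmoid gating is about $1+2\log(1/p)/w$. There is a level $\lambda$ such that singular values above $\frac{1+\kappa}{2}\lambda$ should be shared, those below $\lambda$ dropped, and the rest routed. For power laws this yields the scaling law of Corollary~\ref{cor:power} and Table~\ref{tab}. Theorem~\ref{thm:skills} adds heterogeneous data.

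\smallskip
\emph{(2) A limit for every linear router.} Theorem~\ref{thm:any} makes no assumption on loads, gates or hidden units. It shows that linear top-$K$ routing is worth at most about $2\log(1/p)$ Monte Carlo samples per active expert. A wide shared expert with narrow routed experts attains the bound.

\smallskip
\emph{(3) The effect of the gate.} Theorem~\ref{thm:gate} shows that normalized sigmoid gating attains the best possible $\kappa$ uniformly in the logit scale. The relative efficiency of softmax gating decreases with that scale and vanishes at an explicit threshold.

\begin{table}[h]
\centering
\caption{The scaling law for singular values $j^{-\alpha}$ and large routing efficiency $\kappa$.}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Spectrum & Optimal fraction $s/K$ & Order of the optimal risk\\\hline
$1/2<\alpha<1$ & $\asymp\kappa^{1-1/\alpha}$ & $(\kappa Kw)^{1-2\alpha}$\\\hline
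$\alpha=1$ & $\sim2/\log\kappa$ & $(\kappa Kw)^{-1}\log^2\kappa$\\\hline
$\alpha>1$ & $\to(2\alpha-2)/(2\alpha-1)$ & $\kappa^{-1}(Kw)^{1-2\alpha}$\\\hline
\end{tabular}
\end{table}

\noindent
\textbf{Notation.} The input $X$ is a standard Gaussian vector and $Z\sim N(0,1)$. We write $|\cdot|$ for the Euclidean norm and, for functions, $\langle F,G\rangle=\E[F(X)^\top G(X)]$ and $\|F\|^2=\langle F,F\rangle$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\op}$ and $\|\cdot\|_*$. For real $r$, a sum $\sum_{j>r}c_j$ means $\int_r^\infty c_{\lceil y\rceil}\,dy$. Logarithms are natural.

\section{Related Work}

On the statistical side, \cite{source} bounds the estimation rates of shared and routed experts in a conditional density model. The polynomial systems in those bounds were solved in \cite{zhang}. Oracle inequalities for sparse MoE appear in \cite{ghosh,he}, and \cite{he} shows that extracting a common component can simplify the routed learning problem. To our knowledge, no earlier theorem determines the optimal number of shared experts.

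On the approximation side, \cite{granularity} proves that finer experts can be exponentially more expressive, and \cite{su} relates shared experts to routing collapse. Boix-Adsera \cite{secret} shows that a hard-gated MoE cannot approximate the identity on Gaussian inputs in $\R^d$ with fewer than $d/2$ active neurons and at most $e^{cd}$ configurations. That result allows nonlinear routers. For linear routers, Theorem~\ref{thm:any} gives a sharp formula for every linear target.

Closest in method is the work of Shevchenko et al.\ \cite{shevchenko}. They find the optimal risk of two-layer autoencoders on Gaussian data using Hermite expansions, random tied weights and water-filling. We use all three ideas. Their neurons are scalar and have a common odd activation, and they need no incoherence assumption. Their model has no top-$K$ selection and no shared branch.

Other ingredients also have precedents. A squared nuclear norm penalty arises from dropout in matrix factorization \cite{cavazza}. Treating the top of a spectrum exactly and sampling the rest is the idea of Hutch++ \cite{hutch}. Our construction uses Maurey's sampling argument \cite{pisier}, and we locate a top-$K$ threshold by random sampling in the manner of \cite{clarkson}.

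\section{On the Number of Shared Experts}
\label{sec:shared}

\textbf{Problem setting.} A function has \emph{width} $w$ if its range lies in a subspace of dimension at most $w$, as for a network with $w$ hidden units and a linear output map. A layer has $s$ shared experts and $N=k/p$ routed experts, all of width $w$, where $k=K-s$. It computes
\begin{equation}\label{eq:layer}
F(x)=\sum_{i=1}^{s}h^{\mathrm{sh}}_i(x)+\sum_{i=1}^Ng_i(x)h_i(x),\qquad
g_i(x)=\frac{\phi(\beta u_i^\top x)\one\{i\in T(x)\}}{\sum_{j\in T(x)}\phi(\beta u_j^\top x)}.
\end{equation}
Here $T(x)$ indexes the $k$ largest scores $u_i^\top x$, and $\beta>0$ is the logit scale. Softmax gating has $\phi(z)=e^z$, and normalized sigmoid gating has $\phi(z)=1/(1+e^{-z})$. Every $s$ uses $Kw$ hidden units per token. The total number of experts decreases with $s$, so sharing gains nothing from extra parameters.

The risk for a target $f^*$ is $\|f^*-F\|^2$. Except in Section~\ref{sec:skills}, we take $f^*(x)=Ax$, where $A\in\R^{d\times d}$ has singular values $a_1\ge a_2\ge\cdots$, extended by zeros.

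\medskip\noindent
\textbf{Assumptions.}

\smallskip
\emph{(A.1) The quantities $w$, $\beta$ and $p$ are fixed as $K\to\infty$, the number $1/p\ge8$ is an integer, and $K\le d\le K^{C_0}$ for a constant $C_0$.}

\smallskip
\emph{(A.2) The $u_i$ are unit vectors with $|u_i^\top u_j|\le N^{-\gamma}$ for $i\ne j$, where $\gamma\in(0,1/3]$ is fixed.}

\smallskip\noindent
Random routers satisfy (A.2) with high probability, and $\gamma$ may be arbitrarily small. The assumption makes every load tend to $p$ as $N\to\infty$, so no routed expert is a shared expert in disguise. We place no bound on the weights of the experts.

Let $\cR(s)$ be the infimum of the risk over routers satisfying (A.2) and linear experts. Let $\cR_q(s)\le\cR(s)$ be the infimum when the shared experts are arbitrary and the routed experts are polynomials of degree at most $q\ge1$.

\medskip\noindent
\textbf{Effective width.} Define $t$ by $\mathbb P(Z>t)=p$. Let $Z_t$ be $Z$ conditioned on $Z>t$, and put $W=\phi(\beta Z_t)$. Set
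\[
\cJ=\frac{(\E W)^2}{\E W^2},\quad \cI=\frac{(\E[WZ_t^2])^2}{\E[W^2Z_t^2]},\quad
\omega=(w-1)\cJ+\max\{\cI,\cJ\},\quad \omega_\star=w-1+\E Z_t^2 .
\]
Thus $\cJ$ is the Jain index of the active gate weights. The Cauchy--Schwarz inequality gives $\omega\le\omega_\star$, and $\E Z_t^2\sim2\log(1/p)$ as $p\to0$. The \emph{routing efficiency} is $\kappa=\omega/w$.

\medskip\noindent
\textbf{Risk functional.} For an integer $r\ge0$ and $B\ge0$, define
\begin{equation}\label{eq:psi}
\Psi(r,B)=\min_{\rank S\le r}\ \min_J\ \Big\{\|A-S-J\|_F^2+\frac{\|J\|_*^2}{B}\Big\},
\end{equation}
where $J=0$ if $B=0$. The matrix $S$ is computed exactly, and $J$ is estimated from $B$ rank-one Monte Carlo samples. Put $\rho_\lambda(a)=a^2-(a-\lambda)_+^2$.

\begin{proposition}\label{prop:psi}
We have
\begin{equation}\label{eq:dual}
\Psi(r,B)=\max_{\lambda\ge0}\Big\{\sum_{j>r}\rho_\lambda(a_j)-\lambda^2B\Big\}.
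\end{equation}
The maximum is attained at the $\lambda\le a_{r+1}$ that solves $\sum_{j>r}(a_j-\lambda)_+=\lambda B$, and it equals $\sum_{j>r}a_j\min\{a_j,\lambda\}$.
\end{proposition}

\noindent
We use \eqref{eq:dual} to define $\Psi$ for real $r$. It is a maximum of convex nonincreasing functions of $(r,B)$, so it is jointly convex and nonincreasing.

\medskip\noindent
\textbf{Technical challenges.} The layer \eqref{eq:layer} is deterministic, so its experts might be arranged to cancel each other's errors. We rule this out by showing that a rarely used expert has almost all of its energy in high Hermite degrees, where different experts are nearly orthogonal. Selection and normalization still couple all the experts, and unbounded weights could amplify this coupling. We control it by contracting $o(K)$ output directions.

\subsection{Common Knowledge}

\begin{theorem}\label{thm:main}
Assume (A.1) and (A.2), fix $q\ge1$, and let $c=\gamma/100$ and $L=2q+\lceil2/\gamma\rceil$. There is $\varepsilon_p=O(p\log^L(1/p))$, depending only on $p$ and $L$, such that as $K\to\infty$, uniformly in $A$ and $0\le s\le K$,
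\begin{align*}
\cR(s)&\le(1+o(1))\,\Psi\big(sw,(K-s)\omega\big)+o(K)\,a_{sw+1}^2,\\
\cR(s)&\ge(1-\varepsilon_p-o(1))\,\Psi\big(sw+K^{1-c},(K-s)\omega\big).
\end{align*}
The lower bound also holds for $\cR_q(s)$, with $\omega_\star$ in place of $\omega$.
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:main}. The theorem has two immediate consequences.

\smallskip
\emph{(i) A threshold rule.} With $r=sw$, the function $r\mapsto\Psi(r,\kappa(Kw-r))$ is convex. By \eqref{eq:dual}, its derivative at a noninteger $r$ is
\begin{equation}\label{eq:slope}
\kappa\lambda^2-\rho_\lambda(a_{\lceil r\rceil})=\lambda\big[(1+\kappa)\lambda-2a_{\lceil r\rceil}\big].
\end{equation}
Sharing therefore pays exactly while the next singular value exceeds $\frac{1+\kappa}2\lambda$. If $\kappa\le1$, it pays until every expert is shared.

\smallskip
\emph{(ii) Nonlinear experts.} For sigmoid gating, $\omega/\omega_\star\to1$ as $p\to0$ by Theorem~\ref{thm:gate}. Biases, bilinear units and polynomial experts of any fixed degree thus give the same limiting formula.

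\begin{corollary}\label{cor:power}
Let $a_j=j^{-\alpha}$ for $j\le d$, where $\alpha>1/2$ and $d/K\to\infty$, and let $s_K$ minimize $\cR(s)$. Send $K\to\infty$ and then $p\to0$, with $w$ and $\beta$ depending on $p$ so that $\kappa\to\kappa_0\in(0,\infty]$. Then the limit points of $s_K/K$ converge to
\[
\theta^*=\begin{cases}
1,&\kappa_0\le1,\\[2pt]
\dfrac{\kappa_0}{\kappa_0+G(\frac{1+\kappa_0}2)},&1<\kappa_0<\infty,\\[10pt]
\dfrac{(2\alpha-2)_+}{2\alpha-1},&\kappa_0=\infty,
\end{cases}
\qquad\text{where } G(\tau)=\int_1^\infty(\tau y^{-\alpha}-1)_+\,dy .
\]
Moreover, if $\alpha>1$ and $p$ is fixed with $\varepsilon_p<1$, then $\cR(0)/\cR(s_K)\gtrsim K^{2c(\alpha-1)}$.
\end{corollary}

\noindent
Explicitly, $G(\tau)=1+(\alpha\tau^{1/\alpha}-\tau)/(1-\alpha)$ for $\alpha\ne1$, and $G(\tau)=\tau\log\tau-\tau+1$ for $\alpha=1$. When $\alpha\le1$, growing routing efficiency drives the shared fraction to zero. When $\alpha>1$, a positive fraction must be shared however sparse the layer is, and a layer with no shared experts has a worse scaling exponent.

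\subsection{Common and Specialized Knowledge}
\label{sec:skills}

We now add $n^*$ skills, each needed by a fraction $p$ of the tokens. Split the input as $x=(x_0,\xi,y_1,\dots,y_{n^*})$, with $x_0\in\R^d$, $\xi\in\R^{n^*}$ and $y_l\in\R^w$. Let
\begin{equation}\label{eq:skills}
f^*(x)=\big(Ax_0,\ b_1\one\{\xi_1>t\}y_1,\ \dots,\ b_{n^*}\one\{\xi_{n^*}>t\}y_{n^*}\big),
\end{equation}
where $1\ge b_1\ge\dots\ge b_{n^*}\ge0$ and $a_1\le1$. Write $\kappa_\star=\omega_\star/w$ and
\[
\Psi_{\mathrm{sp}}(s)=\max_{\lambda\ge0}\Big\{\sum_{j>sw}\rho_\lambda(a_j)+pw\sum_{l}\min\{b_l^2,\kappa_\star\lambda^2\}-\lambda^2(K-s)\omega_\star\Big\}.
\]

\begin{theorem}\label{thm:skills}
Consider the target \eqref{eq:skills} and normalized sigmoid gating. Assume (A.1), (A.2), $d\le C_0Kw$ and $pn^*\le C_0K$. Then
\[
\limsup_{K\to\infty}\ \max_{0\le s\le K}\frac{|\cR(s)-\Psi_{\mathrm{sp}}(s)|}{K\omega_\star}\le\delta_p,
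\]
where $\delta_p$ depends only on $p,\gamma,C_0$ and tends to zero with $p$.
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:skills}. The risk has scale $Kw$, so the result is sharp when $w\gtrsim\log(1/p)$.

The function $\Psi_{\mathrm{sp}}$ is convex, and its slope in $sw$ is again the left side of \eqref{eq:slope}. One level $\lambda$ thus governs the whole layer. A common direction is shared if $a_j>\frac{1+\kappa_\star}2\lambda$, and a skill receives its own routed expert if $b_l>\sqrt{\kappa_\star}\,\lambda$. Adding skills raises $\lambda$ and lowers the optimal $s$. For wide experts $\kappa_\star\approx1$, and the two thresholds coincide. In that case sharing is worthwhile only for common directions stronger than the weakest skill retained.

\section{On Arbitrary Linear Routers}

We now drop (A.1), (A.2) and all restrictions on gates and hidden units. Take $N$ scores, each an affine function of $x$ or identically $+\infty$. Let $T(x)$ index the $K$ largest, with ties broken by index. We say that a measurable $F$ belongs to $\mathcal L(r,K,N)$ if, for some such scores, $F(x)$ lies in a subspace of dimension at most $r$ that depends only on $T(x)$. Infinite scores represent shared experts. The class $\mathcal L(Kw,K,N)$ therefore contains every linearly routed layer with $N$ experts of width $w$, of which $K$ are active.

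\begin{theorem}\label{thm:any}
Let $\ell=\log(eN/K)$ and $\epsilon\in(0,1]$. For a universal constant $C$, every $F\in\mathcal L(r,K,N)$ satisfies
\[
\E|AX-F(X)|^2\ \ge\ \Psi\Big(r+\frac{CK}{\epsilon^{3}}+\frac{2\ell^2N}{K},\ 2(1+\epsilon)K\ell\Big).
\]
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:any}. We draw three conclusions.

\smallskip
\emph{(i) DeepSeekMoE attains the bound.} Apply Theorem~\ref{thm:main} with sigmoid gating, $w=1$, $r-K$ shared neurons and $K$ active routed neurons. This gives a member of $\mathcal L(r,K,N)$ with risk $\Psi(r-K,K\omega)$, up to the error terms of that theorem, and $\omega\sim2\ell$. Let $K\to\infty$, and then let $r/K$ and $N/K$ grow. Both arguments of $\Psi$ then match those of Theorem~\ref{thm:any} to within factors $1+o(1)$.

\smallskip
\emph{(ii) The cost of our assumptions.} Suppose instead that all experts must have the same large width $w$, and that $p$ is small. Since $\omega_\star\ge\E Z_t^2$, about $K$ shared and $K$ active routed experts reach the lower bound. Unbalanced or coherent routers and arbitrary hidden units can thus save at most a factor $2+o(1)$ in compute over the layers of Theorem~\ref{thm:main}.

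\smallskip
\emph{(iii) Sparsity helps only logarithmically.} Take $A=I_d$ and $\epsilon=1$, and suppose that the first argument of $\Psi$ is at most $d/2$. Then the risk is at least $d/(2+16K\ell/d)$. A rate--distortion bound based on the number of configurations decays exponentially in $K\ell/d$, so it misses this effect.

\section{On Normalized Sigmoid Gating}

The gate enters Theorem~\ref{thm:main} only through $\omega$. Because that theorem has a lower bound, comparing the values of $\omega$ compares the best layers with linear experts under the two gates.

\begin{theorem}\label{thm:gate}
(a) For normalized sigmoid gating and every $\beta>0$, we have $\cJ\ge t^2/(t^2+3)$ and $\omega/\omega_\star\ge t^2/(t^2+3)$.

(b) For softmax gating with $\beta=bt$ and $b>0$ fixed, as $p\to0$ and uniformly in $w$,
\[
\frac{\omega}{\omega_\star}\longrightarrow\begin{cases}(1-2b)/(1-b)^2,&b<1/2,\\0,&b\ge1/2.\end{cases}
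\]
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:gate}. The active softmax weights are asymptotically Pareto with index $1/b$, so their variance diverges at $b=1/2$. The sigmoid saturates and keeps the weights nearly equal. Softmax is also optimal as $b\to0$, so the benefit of the sigmoid is that it needs no control of the logit scale. By Corollary~\ref{cor:power}, an inefficient gate with $\kappa_0\le1$ makes it optimal to share everything.

\section{Discussion}

In this model, shared experts remove the sampling noise of routing from the strongest directions of the target. Their optimal number is set by the spectrum of the common part, the competing skills, and the ratio $\log(1/p)/w$. The same formula can favor many shared experts or none. This is consistent with the conflicting experiments, although we have not tested it on language models.

The results have clear limits. They concern Gaussian inputs and the best population risk, and they say nothing about training or sample size. The budget counts active hidden units and ignores the cost of the router. Our bound on $\varepsilon_p$ is not small at the sparsity of current models. The skills in \eqref{eq:skills} occupy separate coordinates and have frequency $p$. Two questions remain open: whether load balance alone can replace (A.2) in Theorem~\ref{thm:main}, and whether the term $2\ell^2N/K$ in Theorem~\ref{thm:any} can be reduced.

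\appendix
\section{Proof of Main Results}

We use three standard facts.
\begin{itemize}
\item[(F1)] The Hermite space of degree $m$ is isometric to the space of symmetric $m$-tensors. For jointly Gaussian standard $Z,Z'$, we have $|\mathrm{Cov}(f(Z),f(Z'))|\le|\E ZZ'|\,\E f(Z)^2$. A polynomial $\zeta$ of degree at most $q$ satisfies $\E\zeta^4\le9^q(\E\zeta^2)^2$. See \cite{janson}.
\item[(F2)] If $0\preceq Y_i\preceq bI_d$ are independent and $y\ge2e\|\sum_i\E Y_i\|_{\op}$, then $\mathbb P(\|\sum_iY_i\|_{\op}\ge y)\le d\,2^{-y/b}$ \cite{tropp}.
\item[(F3)] A standard Gaussian vector conditioned on a convex set of positive probability has covariance $\preceq I$ \cite{bl}.
\end{itemize}

We rescale the routed experts so that the routed part of \eqref{eq:layer} is $\sum_ikg_ih_i$. Put $z_i=u_i^\top X$ and
\[
\psi(z)=\phi(\beta z)\one\{z>t\}/\E W,\qquad
\varepsilon_{p,L}=\sum_{m<L}\E\big[H_m(Z)^2\one\{Z>t\}\big]=O(p\log^L(1/p)),
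\]
where the $H_m$ are the orthonormal Hermite polynomials. We write $F^{\hi}$ for the part of $F$ of Hermite degree at least $L$. Unless stated otherwise, constants $C$ may depend on the fixed parameters, but not on $K$, $s$ or $A$.

For a unit vector $u$, let $x^\perp$ be the component of $x$ orthogonal to $u$. A square-integrable $F$ has \emph{type $u$} if $F(x)=\sum_{|\nu|\le q}f_\nu(u^\top x)H_\nu(x^\perp)$, where each $f_\nu$ vanishes on $(-\infty,t]$. For example, $\psi(u^\top x)h(x)$ has type $u$ when $h$ is a polynomial of degree at most $q$. The following lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:hermite}
Let $F$ and $F'$ have types $u$ and $u'$, and let $L>2q$.

(a) $\|F-F^{\hi}\|^2\le\varepsilon_{p,L}\|F\|^2$.

(b) $|\langle F^{\hi},F'\rangle|\le\sup_{m\ge L}(m+1)^q|u^\top u'|^{m-2q}\,\|F\|\|F'\|$.

(c) If $F$ has width $w$, then $\|\E[FX^\top]\|_*^2\le p\omega_\star\|F\|^2$. If in addition $F=\psi(u^\top x)Mx$, the same holds with $\omega$ in place of $\omega_\star$.
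\end{lemma}

\begin{lemma}\label{lem:threshold}
Assume (A.2), and let the $h_i$ be polynomials of degree at most $q$ and width $w$. With $\Gamma=\sum_i\E[h_ih_i^\top]$,
\[
\Big\|\sum_i\big(kg_i-\psi(z_i)\big)h_i\Big\|^2\le CN^{1-\gamma/32}\|\Gamma\|_{\op}.
\]
\end{lemma}

\begin{lemma}\label{lem:reduce}
In the setting of Lemma~\ref{lem:threshold}, fix $L\ge2q+2/\gamma$. There is a matrix $0\preceq Q\preceq I$ with $\rank(I-Q)\le K^{1-c}$ such that $F_i=\psi(z_i)Qh_i$ and $V=\sum_i\|F_i\|^2$ satisfy
\[
\Big\|Q\sum_ikg_ih_i-\sum_iF_i\Big\|^2\le o(1)V,\qquad
\Big\|\sum_iF_i^{\hi}\Big\|^2\ge(1-\varepsilon_{p,L}-o(1))V,
\]
uniformly over all layers as $K\to\infty$. Moreover, $V=0$ unless $Nw\ge\lfloor K^{1-c}\rfloor$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\textbf{Proof overview.} The lower bound uses only Hermite degree one and the degrees at least $L$. These give the two terms of \eqref{eq:psi}. The upper bound samples the experts independently.

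\medskip\noindent
\textbf{Stage 1 -- Lower bound.} Take $\varepsilon_p=\varepsilon_{p,L}$, and assume $\varepsilon_p<1$, since otherwise there is nothing to prove. Consider a layer with risk $R$. Let $\Pi$ project onto the orthogonal complement of the ranges of its shared experts. Apply Lemma~\ref{lem:reduce} to the experts $\Pi h_i$, and put
\[
A'=Q\Pi A,\qquad J=\sum_i\E[F_iX^\top],\qquad R'=\Big\|A'X-\sum_iF_i\Big\|^2 .
\]
Then $\rank(A-A')\le sw+K^{1-c}$. Since $Q\Pi$ is a contraction, $\sqrt R\ge\sqrt{R'}-o(1)\sqrt V$. Keeping only degree one and the degrees at least $L$ gives
\[
R'\ge\|A'-J\|_F^2+(1-\varepsilon_p-o(1))V .
\]
In particular $V\le CR'$, so $R\ge(1-o(1))R'$. For linear experts, Lemma~\ref{lem:hermite}(c) gives
\[
\|J\|_*^2\le p\omega\Big(\sum_i\|F_i\|\Big)^2\le Np\omega V=k\omega V.
\]
Hence $R\ge(1-\varepsilon_p-o(1))\Psi(sw+K^{1-c},k\omega)$ by \eqref{eq:psi}. For polynomial experts the same argument applies with $\omega_\star$.

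\medskip\noindent
\textbf{Stage 2 -- A random construction.} We build $N'\le N$ routed experts. Here $N'=N$, but the general case is needed in Appendix~\ref{app:skills}. After rotating the input and output, assume that $A=\mathrm{diag}(a_j)$. Put $r=sw$, $a=a_{r+1}$ and $B=N'p\omega$.

Let $\lambda\le a$ be as in Proposition~\ref{prop:psi}. Let $S$ keep the first $r$ diagonal entries of $A$, and let $J$ have the entries $(a_j-\lambda)_+$ for $j>r$. Then $\tr J=\lambda B$ and $\Psi(r,B)=\|A-S-J\|_F^2+\lambda^2B$. The shared experts compute $Sx$.

Set $n_0=\lceil K^{3/4}\rceil$, and obtain $J'$ by capping the diagonal entries of $J$ at the $n_0$-th largest. Then
\[
\|A-S-J'\|_F^2\le\|A-S-J\|_F^2+n_0a^2 .
\]
If $J'=0$, take zero routed experts and independent uniform $u_i$. These satisfy (A.2) with high probability, as in Stage 4, and we are done. Otherwise write
\[
J'=\tr(J')\sum_{n\ge n_0}\pi_n\,\Pi_n/n,
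\]
where $\pi$ is a probability vector and $\Pi_n$ projects onto the coordinates $r+1,\dots,r+n$. Put $\lambda'=\tr(J')/B\le\lambda$.

Let $\Xi\sim N(0,I_{w+1})$ and $D_m=\E[\psi(\Xi_1)^m\Xi\Xi^\top]$ for $m=1,2$. These matrices are diagonal, and $D_1^2D_2^{-1}=p\,\mathrm{diag}(\cI,\cJ,\dots,\cJ)$. Let $P$ project onto $w$ coordinates carrying the largest entries of the last matrix, and set $M=\lambda'PD_1D_2^{-1}$. Then
\begin{equation}\label{eq:traces}
\tr(MD_1)=\lambda'p\omega,\qquad\tr(MD_2M^\top)=\lambda'^2p\omega .
\end{equation}
Independently for each $i\le N'$, draw $n\sim\pi$ and a uniformly random isometry $O_i$ from $\R^{w+1}$ into the range of $\Pi_n$. Put $u_i=O_ie_1$, $M_i=O_iMO_i^\top$ and $F_i(x)=\psi(u_i^\top x)M_ix$.

\medskip\noindent
\textbf{Stage 3 -- Variance and bias.} Let $\bar F$ be the average of $F_i$ over the construction. By independence and \eqref{eq:traces}, the average of $\|\sum_i(F_i-\bar F)\|^2$ is at most $N'\lambda'^2p\omega\le\lambda^2B$.

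Fix $n$ and put $y=\Pi_nx$. By rotation invariance, the average of $F_i(x)$ given $n$ is $\lambda'p\omega\,\chi_n(|y|)\,y/n$, where
\[
\chi_n(|y|)=\frac{\E_\vartheta\big[\psi(|y|\vartheta_1)\,n\,\vartheta^\top M\vartheta\big]}{\lambda'p\omega}
\]
and $\vartheta$ consists of the first $w+1$ coordinates of a uniform unit vector in $\R^n$. The function $\chi_n$ does not depend on $A$.

We claim that $\chi_n(|\Pi_nX|)\to1$ in $L^4$. We may couple $\sqrt n\,\vartheta\to\Xi$ in probability, independently of $X$. Also $|\Pi_nX|/\sqrt n\to1$ in probability, and $\psi$ is continuous almost everywhere. The integrand divided by $\lambda'$ is bounded in $L^8$, because $|\Pi_nX|\vartheta_1\sim N(0,1)$. It therefore converges in $L^4$ to $\psi(\Xi_1)\Xi^\top M\Xi/\lambda'$, whose mean is $p\omega$ by \eqref{eq:traces}. This proves the claim.

Since $\tr(J')\sum_n\pi_n/n=\|J'\|_{\op}\le a$ and $\tr J'\le aB$, it follows that
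\[
\|N'\bar F-J'X\|\le o(1)\tr(J')\sum_n\frac{\pi_n}{\sqrt n}\le o(1)\sqrt{\tr(J')\|J'\|_{\op}}=o(\sqrt K)\,a .
\]
Thus, on average over the construction,
\begin{equation}\label{eq:thrisk}
\Big\|(A-S)X-\sum_iF_i\Big\|^2\le(1+o(1))\Psi(r,B)+o(K)a^2 .
\end{equation}

\medskip\noindent
\textbf{Stage 4 -- Passing to top-$k$ routing.} Concentration on the sphere gives $\mathbb P(|u_i^\top u_j|>v)\le2e^{-n_0v^2/2}$. With $v=(K/p)^{-1/3}\le N^{-\gamma}$, a union bound shows that (A.2) holds with probability $1-o(1)$.

Next, $M_iM_i^\top\preceq C\lambda'^2O_iO_i^\top$. The average of $\sum_i\lambda'^2O_iO_i^\top$ is $\lambda'(w+1)J'/(p\omega)\preceq Ca^2I$. By (F2) and (A.1), with probability $1-o(1)$,
\begin{equation}\label{eq:opnorm}
\Big\|\sum_iM_iM_i^\top\Big\|_{\op}\le Ca^2\log K .
\end{equation}
Conditioning on these two events multiplies the average in \eqref{eq:thrisk} by at most $1+o(1)$. Some realization therefore satisfies (A.2), \eqref{eq:thrisk} and \eqref{eq:opnorm}. By Lemma~\ref{lem:threshold}, replacing $\psi(z_i)$ with $kg_i$ changes the output by $o(\sqrt K)a$ in norm. This proves the upper bound. \qed

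\subsection{Proof of Corollary~\ref{cor:power}}

For $\theta\in[0,1]$, define the convex, lower semicontinuous function
\[
\Phi_\kappa(\theta)=\sup_{\lambda\ge0}\Big\{\int_\theta^\infty\rho_\lambda(y^{-\alpha})\,dy-\lambda^2\kappa(1-\theta)\Big\}.
\]
It is finite and continuous on $(0,1]$. Suppose that $s/K\to\theta$, and rescale \eqref{eq:dual} by $j=Kwy$. Theorem~\ref{thm:main} and Fatou's lemma give
\[
\liminf\,(Kw)^{2\alpha-1}\cR(s)\ge(1-\varepsilon_p)\Phi_\kappa(\theta).
\]
If $\theta>0$, the upper limit is at most $\Phi_\kappa(\theta)$, because $a_{\lceil y\rceil}\le y^{-\alpha}$. Every limit point $\theta$ of $s_K/K$ therefore satisfies
\begin{equation}\label{eq:near}
(1-\varepsilon_p)\Phi_\kappa(\theta)\le\inf_{(0,1]}\Phi_\kappa .
\end{equation}

For $\theta\in(0,1)$, write the maximizing level as $\lambda=\theta^{-\alpha}/\tau$. As in Proposition~\ref{prop:psi},
\begin{equation}\label{eq:tau}
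\theta G(\tau)=\kappa(1-\theta),\qquad
\Phi_\kappa(\theta)=\theta^{1-2\alpha}\Big[\frac1\tau\int_1^{\tau^{1/\alpha}}y^{-\alpha}dy+\frac{\tau^{1/\alpha-2}}{2\alpha-1}\Big].
\end{equation}
As $\theta$ increases, $\tau$ decreases strictly from $\infty$ to $1$. Also $\Phi_\kappa'(\theta)=\lambda^2(1+\kappa-2\tau)$, as in \eqref{eq:slope}. The unique minimizer is thus $\theta=1$ if $\kappa\le1$, and otherwise it is the point where $\tau=(1+\kappa)/2$. This gives the formula for $\theta^*$ when $\kappa_0$ is finite. Substituting it into \eqref{eq:tau} gives Table~\ref{tab}.

If $\kappa_0<\infty$, then $\Phi_\kappa\to\Phi_{\kappa_0}$ on $(0,1)$. If $\kappa_0=\infty$, then \eqref{eq:tau} gives, on $(0,1)$ and for a constant $C_\alpha>0$,
\[
\kappa\Phi_\kappa\to\frac{\theta^{2-2\alpha}}{(\alpha-1)^2(1-\theta)},\qquad
\frac{\kappa\Phi_\kappa}{\log^2\kappa}\to\frac1{1-\theta},\qquad
\kappa^{2\alpha-1}\Phi_\kappa\to C_\alpha(1-\theta)^{1-2\alpha}
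\]
for $\alpha>1$, $\alpha=1$ and $\alpha<1$, respectively. In every case the limit is strictly decreasing to the left of $\theta^*$ and strictly increasing to its right. By convexity, the points satisfying \eqref{eq:near} converge to $\theta^*$.

Finally, keep only the indices in $(r,2r]$ in \eqref{eq:dual} and optimize over $\lambda$. For $2r+1\le d$ this gives $\Psi(r,B)\ge r^2(2r+1)^{-2\alpha}/(r+B)$. Taking $r=K^{1-c}$ yields $\cR(0)\gtrsim K^{1-2\alpha+2c(\alpha-1)}$, whereas $\cR(s_K)\lesssim K^{1-2\alpha}$. \qed

\subsection{Proof of Theorem~\ref{thm:skills}}
\label{app:skills}

Let $f_l$ be the $l$-th skill, padded with zeros, and let $f_{\mathrm{sp}}=\sum_lf_l$. Let $e_l$ be the coordinate vector of $\xi_l$. Then $f_l$ has type $e_l$ with $q=1$, and $\|f_l\|^2=pwb_l^2$. Also $\|f^*\|^2\le2C_0Kw$ and $\E[f^*f^{*\top}]\preceq I$.

\medskip\noindent
\textbf{Stage 1 -- Upper bound.} The expression
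\[
\sum_{j>sw}\rho_\lambda(a_j)-\lambda^2p(N-n)\omega_\star+pw\sum_{l>n}b_l^2
\]
is convex in the real variable $n\in[0,n^*]$ and concave in $\lambda^2$. Its minimum over $n$ is the expression maximized in $\Psi_{\mathrm{sp}}(s)$. Its supremum over $\lambda$ is infinite when $n>N$. The minimax theorem gives
\[
\Psi_{\mathrm{sp}}(s)=\min_{0\le n\le\min\{N,n^*\}}\Big\{\Psi\big(sw,p(N-n)\omega_\star\big)+pw\sum_{l>n}b_l^2\Big\}.
\]
Round a minimizer $n$ down, which costs at most $pw$. For each $l\le n$, use a routed expert with direction $e_l$ that writes $b_ly_l$ in the $l$-th skill block. By Theorem~\ref{thm:gate}(a), its error under the weight $\psi(\xi_l)$ is at most $pw(1/\cJ-1)\le3pw/t^2$.

Build the shared experts and the other $N'=N-n$ routed experts on the block $x_0$, as in Appendix~\ref{app:main}. Then (A.2), \eqref{eq:thrisk} and \eqref{eq:opnorm} hold. Since $a_1\le1$, the function $\Psi$ is $1$-Lipschitz in $B$. Using $\omega$ in place of $\omega_\star$ therefore costs at most $3K\omega_\star/t^2$. Lemma~\ref{lem:threshold} now gives
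\[
\cR(s)\le\Psi_{\mathrm{sp}}(s)+6K\omega_\star/t^2+o(K).
\]

\medskip\noindent
\textbf{Stage 2 -- Reducing the lower bound to single experts.} Fix $\eta\in(0,1/10)$. Choose $L\ge2+2/\gamma$ such that $(m+1)(1-\eta)^{m-3}\le\eta$ for all $m\ge L$. Let $p$ be so small that $\varepsilon_{p,L}\le\eta^2$ and $t^{-2}\le\eta$. Below, the constants in $O(\eta)$ depend only on $C_0$.

Take a layer with shared part $Sx$ and risk $R\le\|f^*\|^2$, and apply Lemma~\ref{lem:reduce}. The shared part has degree one, so the high degrees give
\[
\sqrt{(1-2\eta^2)V}\le\sqrt R+\|f^*\|+o(1)\sqrt V.
\]
Hence $V\le CK$. Since $\|(I-Q)f^*\|^2\le K^{1-c}$, we obtain $R\ge\|f^*-QSX-\sum_iF_i\|^2-o(K)$.

Let $\lambda\in[0,1]$ attain $\Psi_{\mathrm{sp}}(s)$. Apply inequality \eqref{eq:cert} of Appendix~\ref{app:aux} to the part of the first output block that is linear in $x_0$, and also keep all degrees at least $L$. For a matrix $\Lambda$ with $\|\Lambda\|_{\op}\le\lambda$, this gives
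\begin{equation}\label{eq:single}
R\ge\sum_{j>sw}\rho_\lambda(a_j)+\|f_{\mathrm{sp}}^{\hi}\|^2-\sum_i\Big[2\langle\Lambda X_0+f_{\mathrm{sp}}^{\hi},F_i\rangle-(1-2\eta^2)\|F_i\|^2\Big]-o(K).
\end{equation}
Here $\Lambda X_0$ is placed in the first output block.

\medskip\noindent
\textbf{Stage 3 -- The gain of one expert.} Say that expert $i$ \emph{matches} skill $l$ if $F_i\ne0$ and $|u_i^\top e_l|>1-\eta$. An expert matches at most one skill. Two experts matching the same skill would have $|u_i^\top u_j|>0.6$. For large $K$ this contradicts (A.2) and the last statement of Lemma~\ref{lem:reduce}.

Let $F_i^{(l)}$ be the $l$-th skill block of $F_i$. If $i$ does not match $l$, Lemma~\ref{lem:hermite}(b) gives
\[
|\langle f_l^{\hi},F_i\rangle|\le\eta\sqrt{pw}\,|u_i^\top e_l|\,\|F_i^{(l)}\| .
\]
By Cauchy--Schwarz, these terms sum over $l$ to at most $\eta\sqrt{pw}\|F_i\|$. If $i$ matches no skill, it remains only to note that $\langle\Lambda X_0,F_i\rangle\le\lambda\sqrt{p\omega_\star}\|F_i\|$ by Lemma~\ref{lem:hermite}(c).

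Suppose that $i$ matches $l$. By Lemma~\ref{lem:hermite}(a), replacing $f_l^{\hi}$ with $f_l$ costs at most $\eta\sqrt{pw}\|F_i\|$. Put $X'=(X_0,Y_l)$. Then $\Lambda X_0+f_l=D(\xi_l)X'$ for a matrix with $\|D(\xi_l)\|_{\op}\le\max\{\lambda,b_l\}$. The part $u'$ of $u_i$ in the coordinates of $X'$ has $|u'|^2\le2\eta$.

Write $X'=\zeta v+X''$, where $v$ is a unit vector with $u'=|u'|v$ and $X''\perp v$. The vector $X''$ is centered and independent of $(\zeta,\xi_l,z_i)$. Moreover,
\[
\E[\zeta^2\mid z_i>t]\le1+2\eta\,\E Z_t^2\le3\eta\omega_\star .
\]
Let $P$ project onto the span of the range of $F_i$. Since $F_i$ vanishes unless $z_i>t$,
\[
\langle\Lambda X_0+f_l,F_i\rangle^2\le\|F_i\|^2\,\E\big[\one\{z_i>t\}|PD(\xi_l)X'|^2\big]\le\|F_i\|^2\max\{\lambda,b_l\}^2\,p(w+3\eta\omega_\star).
\]

Set $\Delta_i=pw(b_l^2-\kappa_\star\lambda^2)_+$ if $i$ matches $l$, and $\Delta_i=0$ if $i$ matches no skill. In both cases we have shown that
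\[
\langle\Lambda X_0+f_{\mathrm{sp}}^{\hi},F_i\rangle\le\big(p\omega_\star\lambda^2+\Delta_i+O(\eta)p\omega_\star\big)^{1/2}\|F_i\| .
\]
Maximizing over $\|F_i\|$, the $i$-th bracket in \eqref{eq:single} is at most $p\omega_\star\lambda^2+\Delta_i+O(\eta)p\omega_\star$. Each skill is matched at most once, and $\|f_{\mathrm{sp}}^{\hi}\|^2\ge(1-\eta^2)pw\sum_lb_l^2$. Summing gives
\[
R\ge\Psi_{\mathrm{sp}}(s)-O(\eta)K\omega_\star-o(K).
\]
Since $\eta$ can be sent to zero with $p$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:any}}
\label{app:any}

\textbf{Proof overview.} We show that the active set has little entropy once a slightly noisy copy of the input is known. The routing cells therefore cannot be thin in many directions. Put $\eta=\epsilon/5$ and $\mathsf h(v)=v\log(e/v)$. On $[0,1]$ the function $\mathsf h$ is concave and increasing, and it dominates the binary entropy. In this proof $H$ denotes Shannon entropy and $T=T(X)$.

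\medskip\noindent
\textbf{Stage 1 -- Locating the threshold.} Let $\nu=\min\{K,\lceil\ell^2\rceil\}$. Mark each expert with probability $\nu/K$, independently of the others and of $X$. Read down the ranking of the scores until $\nu$ marked experts have been read or the list ends. Let $T'$ be the set of experts read.

Given $X$, the size $|T'|$ is the minimum of $N$ and a negative binomial variable with mean $K$ and variance at most $K^2/\ell^2$. One of $T$ and $T'$ contains the other. Hence $\E|T'|\le K$ and $\E|T\triangle T'|\le K/\ell$. By subadditivity of entropy,
\[
H(T\mid T')\le N\,\mathsf h\Big(\frac K{N\ell}\Big)\le2K .
\]
Let $\mathcal E$ be the span of the slopes of the marked scores, so that $\E\dim\mathcal E\le2\ell^2N/K$. Let $U$ consist of the marks and the projection of $X$ onto $\mathcal E$. Given $U$, the remaining component $X^\perp$ is standard Gaussian on $\mathcal E^\perp$, and all marked scores are known. Each event $\{i\in T'\}$ is then a half-space in $X^\perp$ or is trivial.

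\medskip\noindent
\textbf{Stage 2 -- Entropy given a noisy input.} Put $\delta=\min\{1,6/(\eta^2\ell)\}$. Let $Y=\sqrt{1-\delta}\,X^\perp+\sqrt\delta\,X'$, where, given $U$, the vector $X'$ is an independent copy of $X^\perp$.

Condition on $U$, and consider a half-space $\mathcal H=\{z>t'\}$ of probability $v$, where $z$ is a unit linear form in $X^\perp$. The residual $\xi=(z-\E[z\mid Y])/\sqrt\delta$ is standard Gaussian, independent of $Y$, and has correlation $\sqrt\delta$ with $z$. On $\mathcal H$ we have $\mathbb P(\mathcal H\mid Y)\ge\bar\Phi(\xi)$, where $\bar\Phi$ is the Gaussian tail function. Also
\[
1-\log\bar\Phi(\xi)\le\frac{\xi^2}2+|\xi|+2\le\frac{1+\eta}2\xi^2+\frac1{2\eta}+2 .
\]
Jensen's inequality applied to exponential moments gives $(\E[z\mid\mathcal H])^2\le2\log(1/v)$, and (F3) gives $\mathrm{Var}(z\mid\mathcal H)\le1$. Thus $\E[\xi^2\mid\mathcal H]\le1+2\delta\log(1/v)$, and
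\[
H(\one_{\mathcal H}\mid Y)\le\E\Big[\one_{\mathcal H}\log\frac e{\mathbb P(\mathcal H\mid Y)}\Big]\le(1+\eta)\delta\,\mathsf h(v)+\frac{4v}\eta .
\]
Sum this over the events $\{i\in T'\}$, average over $U$, and use Stage 1 and the concavity of $\mathsf h$. We get $H(T\mid Y,U)\le(1+\eta)\delta K\ell+6K/\eta$. If $\delta<1$, this reads
\begin{equation}\label{eq:entropy}
H(T\mid Y,U)\le(1+2\eta)\delta K\ell .
\end{equation}
If $\delta=1$, then \eqref{eq:entropy} holds because $H(T)\le\log\binom NK\le K\ell$.

\medskip\noindent
\textbf{Stage 3 -- The shape of a routing cell.} Let $\Sigma$ be the covariance of $X^\perp$ given $(U,T)$. Routing cells are convex, so $0\prec\Sigma\preceq I$ on $\mathcal E^\perp$ by (F3). Write $\Sigma=\sum_j(1+\iota_j)^{-1}v_jv_j^\top$, with orthonormal $v_j$ and $\iota_j\ge0$.

Given $(Y,U)$, the vector $X^\perp$ is Gaussian with covariance $\delta I$. Given $(U,T)$, the error of its best affine prediction from $Y$ has covariance $(\Sigma^{-1}+\frac{1-\delta}\delta I)^{-1}$. A Gaussian maximizes differential entropy at fixed covariance. Therefore
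\[
H(T\mid Y,U)=I(X^\perp;T\mid Y,U)\ge\frac12\E\sum_j\log(1+\delta\iota_j).
\]
Call $j$ \emph{thin} if $\delta\iota_j>\eta$. By \eqref{eq:entropy}, the bound $\delta\ell\le6/\eta^2$ and $\log(1+\eta)\ge\eta/2$, the expected number of thin indices is at most $72K/\eta^3$. Every other index satisfies $\delta\iota_j\le(1+\eta)\log(1+\delta\iota_j)$. Write $\sum'$ for sums over those other indices, and put $B=\sum'\iota_j$. Then
\[
\E B\le2(1+\eta)(1+2\eta)K\ell\le2(1+\epsilon)K\ell .
\]

\medskip\noindent
\textbf{Stage 4 -- The risk in a cell.} Condition on $(U,T)$. Let $\Pi$ project onto the orthogonal complement of the output subspace assigned to $T$, and put $A'=\Pi A\sum'v_jv_j^\top$. The rank $r'$ of $A-A'$ is at most $r+\dim\mathcal E$ plus the number of thin indices. The conditional risk is at least
\[
\tr(\Pi A\Sigma A^\top\Pi)\ge{\sum}'\frac{|A'v_j|^2}{1+\iota_j}.
\]
Take $J=\sum'\frac{\iota_j}{1+\iota_j}A'v_jv_j^\top$. Then
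\[
\|A'-J\|_F^2={\sum}'\frac{|A'v_j|^2}{(1+\iota_j)^2},\qquad
\|J\|_*^2\le B\,{\sum}'\frac{\iota_j|A'v_j|^2}{(1+\iota_j)^2},
\]
where the second bound uses the triangle and Cauchy--Schwarz inequalities. By \eqref{eq:psi}, the conditional risk is at least $\Psi(r',B)$. Since $\Psi$ is convex and nonincreasing, Jensen's inequality completes the proof, with $C=72\cdot5^3$. \qed

\subsection{Proof of Theorem~\ref{thm:gate}}
\label{app:gate}

(a) The sigmoid is positive, increasing and concave on $[0,\infty)$. Hence $1\le W/\phi(\beta t)\le Z_t/t$. Integration by parts gives
\[
\E Z_t^4=t^2(\E Z_t^2-1)+3\E Z_t^2\le(t^2+3)\E Z_t^2,
\]
and so $\E Z_t^2\le t^2+3$ by Jensen's inequality. It follows that
\[
\cJ\ge\frac{t^2}{\E Z_t^2}\ge\frac{t^2}{t^2+3},\qquad
\cI\ge\frac{t^2(\E Z_t^2)^2}{\E Z_t^4}\ge\frac{t^2}{t^2+3}\,\E Z_t^2 .
\]

(b) Put $Y=t(Z_t-t)$ and $U=Z_t/t=1+Y/t^2$. For $t\ge1$, the density of $Y$ on $(0,\infty)$ is at most $2e^{-y}$, and it tends to $e^{-y}$ as $t\to\infty$. We have
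\[
\cJ=\frac{(\E e^{bY})^2}{\E e^{2bY}},\qquad\frac{\cI}{t^2}=\frac{(\E[e^{bY}U^2])^2}{\E[e^{2bY}U^2]} .
\]
If $b<1/2$, both ratios tend to $(1-2b)/(1-b)^2$ by dominated convergence. If $b\ge1/2$, both denominators diverge by Fatou's lemma. Split each numerator at $Y=y_0$, and apply Cauchy--Schwarz to the part with $Y>y_0$. Each ratio then has upper limit at most $2\int_{y_0}^\infty(1+y)^2e^{-y}dy$, which tends to zero as $y_0\to\infty$. The claim follows because $\E Z_t^2\sim t^2\to\infty$. \qed

\section{Proof of Auxiliary Results}
\label{app:aux}

\subsection{Proof of Proposition~\ref{prop:psi}}

Let $\rank S\le r$, and obtain $\Lambda$ by capping the singular values of $A-S$ at $\lambda$. The $j$-th singular value of $A-S$ is at least $a_{j+r}$. Hence, for every $J$,
\begin{equation}\label{eq:cert}
\|A-S-J\|_F^2\ge2\tr\big(\Lambda^\top(A-S-J)\big)-\|\Lambda\|_F^2\ge\sum_{j>r}\rho_\lambda(a_j)-2\tr(\Lambda^\top J).
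\end{equation}
Since $2\tr(\Lambda^\top J)\le2\lambda\|J\|_*\le\lambda^2B+\|J\|_*^2/B$, the left side of \eqref{eq:dual} is at least the right side. Conversely, take the stated $\lambda$. Let $S$ keep the first $r$ singular components of $A$, and let $J$ keep the others with singular values $(a_j-\lambda)_+$. The objectives in \eqref{eq:psi} and \eqref{eq:dual} then both equal $\sum_{j>r}a_j\min\{a_j,\lambda\}$. \qed

\subsection{Proof of Lemma~\ref{lem:hermite}}

(a) Each $f_\nu$ is supported on $(t,\infty)$, so
\[
|\E[f_\nu(Z)H_m(Z)]|^2\le\E|f_\nu(Z)|^2\,\E[H_m(Z)^2\one\{Z>t\}].
\]
Sum this over $\nu$ and $m<L$.

(b) Fix an output coordinate and a degree $m\ge L$. Let $\mathcal T$ and $\mathcal T'$ be the corresponding tensors of $F$ and $F'$. For $I\subseteq\{1,\dots,m\}$, let $P_I$ project onto $u^\perp$ in the slots of $I$ and onto $u$ in the other slots. Define $P'_I$ in the same way from $u'$.

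The $P_I$ are mutually orthogonal, and $\mathcal T=\sum_{|I|\le q}P_I\mathcal T$ because $F$ has type $u$. The same holds for $\mathcal T'$. If $|I|,|I'|\le q$, at least $m-2q$ slots lie outside $I\cup I'$, so $\|P_IP'_{I'}\|_{\op}\le|u^\top u'|^{m-2q}$. There are at most $(m+1)^q$ sets $I$ of size at most $q$. Thus
\[
|\langle\mathcal T,\mathcal T'\rangle|\le(m+1)^q|u^\top u'|^{m-2q}|\mathcal T||\mathcal T'| .
\]
Sum over degrees and coordinates using Cauchy--Schwarz.

(c) The matrix $J=\E[FX^\top]$ has rank at most $w$. Hence $\|J\|_*=\langle OX,F\rangle$ for some $O$ such that $P=O^\top O$ is a projection of rank at most $w$. By Cauchy--Schwarz,
\[
\|J\|_*^2\le\|F\|^2\,\E\big[\one\{u^\top X>t\}|PX|^2\big]\le p\omega_\star\|F\|^2 .
\]
Now let $F=\psi(u^\top x)Mx$, and put $D_m=\E[\psi(u^\top X)^mXX^\top]$. Then $J=MD_1$ and $\|F\|=\|MD_2^{1/2}\|_F$. This gives $\|J\|_*^2\le\|F\|^2\tr(PD_1^2D_2^{-1})$. The matrix $D_1^2D_2^{-1}$ equals $p\cI$ on $u$ and $p\cJ$ on $u^\perp$, so the trace is at most $p\omega$. \qed

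\subsection{Proof of Lemma~\ref{lem:threshold}}

By (F1) and (A.2), every square-integrable $f$ satisfies
\begin{equation}\label{eq:var}
\mathrm{Var}\Big(\frac1N\sum_if(z_i)\Big)\le2N^{-\gamma}\,\E f(Z)^2 .
\end{equation}
Let $T'=\{i:z_i>t\}$. One of $T$ and $T'$ contains the other, and $\E|T'|=k=|T|$. Thus $\E|T\triangle T'|\le CN^{1-\gamma/2}$.

Put $\phi_i=\phi(\beta z_i)$ and $D=k^{-1}\sum_{i\in T}\phi_i$. Replace $T$ by $T'$ in this sum, bound the change by Cauchy--Schwarz, and apply \eqref{eq:var}. This gives $\E|D-\E W|\le CN^{-\gamma/4}$. Since $\phi$ is increasing, $D\ge N^{-1}\sum_i\phi_i$. By Jensen's inequality, every moment of $1/D$ is bounded.

The differences $\Delta_i=kg_i-\psi(z_i)$ therefore have bounded moments of every order, and
\[
|\Delta_i|\le\frac{\phi_i\one\{i\in T\triangle T'\}}{\E W}+\frac{\phi_i|D-\E W|}{D\,\E W}.
\]
Let $I$ be an independent uniform index. Two applications of Cauchy--Schwarz give $\E|\Delta_I|^{1/2}\le CN^{-\gamma/8}$ and
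\[
\E\Delta_I^4\le\big(\E|\Delta_I|^{1/2}\,\E|\Delta_I|^{15/2}\big)^{1/2}\le CN^{-\gamma/16}.
\]
Write $h_i=B_i\zeta_i$, where $\zeta_i$ consists of at most $w$ orthonormal polynomials of degree at most $q$. Then $\Gamma=\sum_iB_iB_i^\top$, and pointwise
\[
\Big|\sum_i\Delta_ih_i\Big|^2\le\|\Gamma\|_{\op}\sum_i\Delta_i^2|\zeta_i|^2 .
\]
By (F1), $\E|\zeta_i|^4\le9^qw^2$. Taking expectations and applying Cauchy--Schwarz proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}

Let $n=\lfloor K^{1-c}\rfloor$, and let $\mu$ be the $n$-th largest eigenvalue of $\Gamma$. On an eigenvector of $\Gamma$ with eigenvalue $y$, let $Q$ act as $1$ if $y\le\mu$ and as $\sqrt{\mu/y}$ otherwise. Then $\rank(I-Q)<n$ and
\[
\|Q\Gamma Q\|_{\op}=\mu\le\frac{\tr(Q\Gamma Q)}n=\frac1n\sum_i\|Qh_i\|^2 .
\]
If $Nw<n$, then $\mu=0$ and every $Qh_i$ vanishes, so all claims hold. Assume from now on that $Nw\ge n$, so that $N\to\infty$.

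Expand $Qh_i$ in Hermite polynomials of the coordinates orthogonal to $u_i$. The coefficients are polynomials in $z_i$ of degree at most $q$. All norms on that finite-dimensional space are equivalent, so $\|Qh_i\|^2\le C\|F_i\|^2$. Lemma~\ref{lem:threshold}, applied to the experts $Qh_i$, now bounds the first quantity in the lemma by $CN^{1-\gamma/32}V/n=o(1)V$.

For the second claim, (A.2) and Lemma~\ref{lem:hermite}(b) give $|\langle F_i^{\hi},F_j^{\hi}\rangle|\le CN^{-2}\|F_i\|\|F_j\|$ for $i\ne j$ and large $N$. The cross terms thus sum to at most $CV/N$ in absolute value. By Lemma~\ref{lem:hermite}(a), the diagonal terms sum to at least $(1-\varepsilon_{p,L})V$. \qed

\end{document}
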